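\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{As}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bA}{\mathbf A}

\title{Linear Convergence of Lazily Aggregated Quantized Gradients\\ via a Single Norm Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the \textbf{L}azily \textbf{A}ggregated \textbf{Q}uantized gradient method (\textbf{LAQ}) of Sun, Chen, Giannakis and Yang converges linearly on smooth strongly convex losses. The descent inequality bounds the \emph{steps} by the \emph{errors}, and the communication rule bounds the errors by the steps. In a suitable norm on sequences the two bounds combine into one linear inequality, from which the theorem follows. The algorithm is unchanged, the whole original range of stepsizes and thresholds is covered, and the rate is explicit. Like the original proofs, ours needs a lower bound on the number of bits, although a weaker one. The original statement omits this hypothesis, and an example shows that it cannot be dropped.
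\end{abstract}

\section{Introduction}
When training data are spread over many devices, sending gradients can cost more than computing them. Consider a server and $M$ workers that jointly solve
\begin{equation}\label{eq:obj}
\min_{\bth\in\mathbb R^p} f(\bth)\quad\text{with}\quad f(\bth):=\sum_{m=1}^M f_m(\bth),
\end{equation}
where only worker $m$ can evaluate $\nabla f_m$. Gradient descent (GD) takes $M$ full-precision uploads per iteration. In LAQ \cite{sun2019}, the server instead keeps a quantized and possibly outdated copy $\bg_m^k$ of each local gradient, and with stepsize $\alpha>0$ it runs
\begin{flalign}\label{eq:laq}
&\textbf{LAQ iteration}\qquad\qquad \bth^{k+1}=\bth^k-\alpha\nabla^k\quad\text{with}\quad\nabla^k:=\sum_{m=1}^M\bg_m^k.&
\end{flalign}
The main result of \cite{sun2019}, its Theorem 1, is that the optimality gap and the quantization errors of \eqref{eq:laq} decay geometrically. The difficulty is that each depends on the other. Moreover, an old quantization error stays in a worker's skipping threshold until its next upload.

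\subsection{Prior art}
\noindent\textbf{Lyapunov analyses.}
Lazy aggregation was introduced in \cite{chen2018}, with a Lyapunov function that records recent steps. Sun et al.\ build two proofs for LAQ on it. The first derives a perturbed recursion for this function, runs a joint induction with the quantization errors, and then checks that the resulting constraints can be met \cite[Appendices B and C]{sun2019}. The second adds the quantization errors to the function and invokes a lemma of \cite{gurbuzbalaban2017} on delayed recursions \cite[Appendix D]{sun2019}. These two proofs are the closest work to ours. Their Lyapunov functions are reused for adaptive-precision variants in \cite{mao2021,mahmoudi2022}. Our comparisons refer to the arXiv text of \cite{sun2019}; we have not consulted the journal version \cite{sun2022}.

\noindent\textbf{Simpler rules.}
Richt\'arik et al.\ \cite{richtarik2022} give a short analysis of lazy aggregation with compression, but for a different trigger. Their threshold involves only the latest change of the local gradient, and contains neither a window of past steps nor an old quantization error. The analysis in \cite{zhao2023} likewise replaces the rule of LAQ.

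\noindent\textbf{Small-gain arguments.}
Closing a loop of norm bounds is classical in control \cite{desoer1975}. Nedi\'c, Olshevsky and Shi \cite{nedic2017} applied this idea to distributed optimization with an exponentially weighted maximum norm, and we follow their strategy. Our norm is a maximum of discounted energies, a type of norm used in adaptive control \cite{zames1991}. Absorbing delayed steps into the negative term of a descent inequality is also familiar from asynchronous optimization \cite{feyzmahdavian2021}.

\subsection{Our contributions}
We reduce LAQ to two scalar inequalities (Lemmas \ref{lem:error} and \ref{lem:descent}), and choose a norm in which each delayed term costs only a constant factor (Lemma \ref{lem:norm}). The theorem then comes from one estimate of the form
\[
Z\le C+\gamma' Z\quad\text{with}\quad\gamma'<1.
\]
There is no Lyapunov recursion, no joint induction, and no system of auxiliary constants to tune. The entire proof is in Appendices \ref{app:error}--\ref{app:thm}. Beyond elementary inequalities, it uses only the two textbook facts in \eqref{eq:textbook}.

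Two further results, which the proof does not use, show that no strength is lost. Proposition \ref{prop:compare} derives our hypothesis on the number of bits from those in the proofs of \cite{sun2019}. Proposition \ref{prop:example} shows that the theorem is false without such a hypothesis.

\noindent\textbf{Notation.} Vectors are set in bold. A plain letter such as $y$ stands for a scalar sequence $(y_k)_{k\ge1}$, with $y_k:=0$ for $k\le0$. The minimizer of \eqref{eq:obj} is $\bth^*$.

\section{LAQ: Lazily aggregated quantized gradient}
We first recall the two stages of \cite[Algorithm 2]{sun2019}, and then extract the one property of them that we need. Iterations are numbered $k=1,2,\ldots$, and the initialization is arbitrary.

\subsection{Quantization}
Let $b\ge1$ be the number of bits per coordinate, and let $\tau:=1/(2^b-1)$. Worker $m$ forms the innovation $\bu_m^k:=\nabla f_m(\bth^k)-\bg_m^{k-1}$ and its radius $R_m^k:=\|\bu_m^k\|_\infty$. It rounds each entry of $\bu_m^k$ to a nearest odd multiple of $\tau R_m^k$ in $[-R_m^k,R_m^k]$, and calls the result $\delta Q_m^k$. Thus the quantization error $\beps_m^k:=\bu_m^k-\delta Q_m^k$ obeys
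\begin{equation}\label{eq:quan}
\|\beps_m^k\|_\infty\le\tau R_m^k.
\end{equation}

\subsection{Aggregation}
Fix integers $1\le D\le\bar t$ and weights $\xi_1,\ldots,\xi_D\ge0$, and put $\xi:=\sum_d\xi_d$. Let $\hat\beps_m^{k-1}$ be the quantization error of the latest upload of worker $m$ before iteration $k$, and let the clock $t_m\ge0$ count its skips since then. The worker skips iteration $k$ if both
\begin{subequations}\label{eq:cri}
\begin{align}
\|\delta Q_m^k\|_2^2&\le\frac1{\alpha^2M^2}\sum_{d=1}^D\xi_d\|\bth^{k+1-d}-\bth^{k-d}\|_2^2+3\big(\|\beps_m^k\|_2^2+\|\hat\beps_m^{k-1}\|_2^2\big),\label{eq:cria}\\
t_m&\le\bar t.\label{eq:crib}
\end{align}
\end{subequations}
A skip leaves $\bg_m^k=\bg_m^{k-1}$ and advances the clock. Otherwise the worker uploads, $\bg_m^k=\bg_m^{k-1}+\delta Q_m^k$, and the clock is reset to $0$. By \eqref{eq:crib}, every worker uploads at least once in any
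\[
T:=\bar t+2
\]
consecutive iterations. In \cite{sun2019}, $\bg_m^k$ is written $Q_m(\hat\bth_m^k)$.

\subsection{From the algorithm to a scalar inequality}
Both of our assumptions on the loss are those of \cite{sun2019}.

\begin{As}\label{as:smooth}
Each $\nabla f_m$ is $L_m$-Lipschitz, and $\nabla f$ is $L$-Lipschitz, in the $\ell_2$-norm.
\end{As}

Put $\Lambda:=ML'$, where $L'$ is any constant such that
\begin{equation}\label{eq:Lprime}
\|\nabla f_m(\bth_1)-\nabla f_m(\bth_2)\|_\infty\le L'\|\bth_1-\bth_2\|_2,\quad\forall m,\ \bth_1,\ \bth_2.
\end{equation}
One can always take $L'=\max_mL_m$. We track the step, the error of the server's copies, and one combination of the two:
\[
x_k:=\|\nabla^k\|_2,\qquad e_k:=M\max_m\|\nabla f_m(\bth^k)-\bg_m^k\|_2,\qquad r_k:=e_k+\alpha\Lambda x_k.
\]
The past enters through two operations on nonnegative sequences,
\[
(Sy)_k:=\Big(\sum_{d=1}^D\xi_d\,y_{k-d}^2\Big)^{1/2}\quad\text{and}\quad(Wy)_k:=\max_{1\le d\le T}y_{k-d}.
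\]
The first lemma bounds the errors by the steps, up to a small multiple of earlier errors.

\begin{Lem}\label{lem:error}
Under Assumption \ref{as:smooth}, $MR_m^{k+1}\le r_k$ for all $m$ and $k\ge1$, and
\begin{equation}\label{eq:error}
e_k\le(Sx)_k+\tau\sqrt{12p}\,(Wr)_k,\quad\forall k>T.
\end{equation}
\end{Lem}

\section{Convergence analysis}
The bound in the other direction uses the curvature of the global loss. The local losses need not be convex.

\begin{As}\label{as:convex}
The loss $f$ is $\mu$-strongly convex for some $\mu>0$.
\end{As}

From now on $\alpha L<1$, and we abbreviate
\[
a:=\sqrt{1-\alpha L},\qquad\lambda:=1-\alpha\mu,\qquad H:=\min\Big\{T,\frac1{\alpha\mu}\Big\},\qquad F_k:=\frac2\alpha\big(f(\bth^k)-f(\bth^*)\big).
\]
Since $\mu\le L$, we have $0<\lambda<1$. The next lemma is the standard descent estimate for an inexact gradient step; compare \cite[Lemma 2]{sun2019} and \cite[Lemma 2]{li2021}. We reprove it for completeness.

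\begin{Lem}\label{lem:descent}
Under Assumptions \ref{as:smooth} and \ref{as:convex},
\begin{equation}\label{eq:descent}
F_{k+1}+a^2x_k^2\le\lambda F_k+e_k^2,\quad\forall k\ge1.
\end{equation}
\end{Lem}

Unrolling \eqref{eq:descent} produces sums of squares discounted by $\lambda$, and this dictates the norm. For a target rate $\sigma\in[\lambda,1)$ and a horizon $K$, let
\begin{equation}\label{eq:norm}
N(y):=\max_{1\le k\le K}\Big(\sigma^{-k}\sum_{j=1}^k\lambda^{k-j}y_j^2\Big)^{1/2}.
\end{equation}
As a maximum of weighted Euclidean seminorms, $N$ satisfies the triangle inequality and is monotone on nonnegative sequences. Keeping only the term $j=k$ gives
\begin{equation}\label{eq:point}
y_k^2\le\sigma^kN(y)^2,\quad\forall k\le K.
\end{equation}
Hence a bound on $N(y)$ that is uniform in $K$ implies linear convergence of $y$.

\begin{Lem}\label{lem:norm}
If $q:=1-T(1-\sigma)>0$, then every nonnegative sequence $y$ satisfies
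\[
N(Sy)\le\frac{\sqrt\xi}{q}N(y)\quad\text{and}\quad N(Wy)\le\frac{\sqrt H}{q}N(y).
\]
\end{Lem}

We state the result for the Lyapunov function of \cite{sun2019},
\begin{equation}\label{eq:lya}
\mathbb V(\bth^k):=f(\bth^k)-f(\bth^*)+\sum_{d=1}^D\sum_{j=d}^D\frac{\xi_j}\alpha\|\bth^{k+1-d}-\bth^{k-d}\|_2^2,
\end{equation}
although the argument does not rely on it. The parameters allowed in \cite[Lemma 3 and Theorem 1]{sun2019} are exactly those for which
\begin{equation}\label{eq:range}
\xi+\frac{\alpha L}2\le\min\Big\{\frac{1-\rho_1}{4(1+\rho_2)},\frac1{2(1+\rho_2^{-1})}\Big\}\quad\text{for some }0<\rho_1<1,\ \rho_2>0.
\end{equation}

\begin{Thm}\label{thm:linear}
Let Assumptions \ref{as:smooth} and \ref{as:convex} hold, let $\alpha L<1$, and suppose that
\begin{equation}\label{eq:gain}
\gamma:=\frac{\sqrt\xi}a+\tau\sqrt{12pH}\Big(1+\frac{\alpha\Lambda}a\Big)<1.
\end{equation}
Put $\sigma:=1-\min\{\alpha\mu,(1-\gamma)/(2T)\}$. Then there is a constant $P$ such that, for all $k\ge1$ and all $m$,
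\begin{equation}\label{eq:conv}
\mathbb V(\bth^k)\le\sigma^kP\quad\text{and}\quad\|\beps_m^k\|_\infty^2\le\tau^2\sigma^kP.
\end{equation}
In particular, all parameters satisfying \eqref{eq:range} are covered, with $\gamma<0.9$, as soon as
\begin{equation}\label{eq:bits}
2^b-1\ge9\sqrt{pH}\,(1+\alpha\Lambda).
\end{equation}
\end{Thm}

With enough bits, \eqref{eq:gain} holds whenever $\alpha L+\xi<1$, while \eqref{eq:range} forces $\alpha L+2\xi<1/3$. Since $H\le T$, the number of bits stays bounded as $\mu\to0$. Under \eqref{eq:range} and \eqref{eq:bits}, the rate is the usual GD bound $1-\alpha\mu$ whenever $20T\le1/(\alpha\mu)$. For $\alpha$ of order $1/L$ and $\kappa:=L/\mu$, the bound \eqref{eq:conv} halves every $O(\kappa+\bar t)$ iterations. The explicit rate in \cite[Appendix D]{sun2019} needs on the order of $\kappa\bar t$ iterations to do so.

The statement of \cite[Theorem 1]{sun2019} places no restriction on $b$, but both of its proofs require $\tau$ to be small. Their requirements are stronger than ours. In both, $L'$ serves as an $\ell_\infty$-Lipschitz constant of every $\nabla f_m$, and any such constant satisfies \eqref{eq:Lprime}.

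\begin{prop}\label{prop:compare}
Condition \eqref{eq:gain} follows from the conditions imposed in the first proof in \cite[Appendix C]{sun2019}. It also follows from the explicit parameter choice that concludes the second proof in \cite[Appendix D]{sun2019}.
\end{prop}

\section{A counterexample and conclusions}
No fixed number of bits suffices for all problems. This is so even for one worker, a well-conditioned quadratic loss, and the values $\alpha=1/(8L)$ and $\xi=1/16$ suggested in \cite{sun2019}.

\begin{prop}\label{prop:example}
Let $b\ge1$ and $\tau\sqrt p\ge10$. Take $M=D=1$, $\bar t=14$, $\alpha=1/8$, $\xi_1=1/16$, and
\[
f(\bth)=\tfrac12\bth^\top\bA\bth\quad\text{with}\quad\bA:=\operatorname{diag}\big(1,\tfrac1{10},\ldots,\tfrac1{10}\big).
\]
Then Assumptions \ref{as:smooth} and \ref{as:convex} and condition \eqref{eq:range} hold. Start LAQ from $\bth^1=\bv:=(1,\tau,\ldots,\tau)^\top$ and $\bg_1^0=\mathbf0$, with $t_1>\bar t$ so that the first iteration is an upload. Then $\bth^{1+16n}=(-1)^n\bv$ for all $n\ge0$, so $\mathbb V(\bth^k)$ does not tend to zero.
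\end{prop}

For the same loss and parameters, Theorem \ref{thm:linear} gives linear convergence when $\tau\sqrt p\le1/41$. The factor $\sqrt p$ in \eqref{eq:bits} is therefore of the right order.

To conclude, linear convergence of LAQ follows from the single condition $\gamma<1$. The first term of $\gamma$ is the cost of skipping, and the second is the cost of quantizing. We do not know whether the factor $\sqrt H$, which accounts for old quantization errors in \eqref{eq:cria}, can be removed.

\clearpage
\begin{center}
{\large\bf Supplementary materials}
\end{center}
\appendix

\section{Proof of Lemma \ref{lem:error}}\label{app:error}
Write $\bu_m^{k+1}=[\nabla f_m(\bth^k)-\bg_m^k]+[\nabla f_m(\bth^{k+1})-\nabla f_m(\bth^k)]$. By \eqref{eq:Lprime}, $R_m^{k+1}\le e_k/M+\alpha L'x_k=r_k/M$.

Now let $k>T$ and $\eta:=\tau\sqrt p\,(Wr)_k/M$. By \eqref{eq:quan} and the bound just proved, $\|\beps_m^j\|_2\le\eta$ whenever $k-T<j\le k$. If worker $m$ uploads at iteration $k$, then $\nabla f_m(\bth^k)-\bg_m^k=\beps_m^k$ has norm at most $\eta$. If it skips, its latest upload lies in this same window, so $\|\hat\beps_m^{k-1}\|_2\le\eta$. Taking square roots in \eqref{eq:cria} then gives
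\[
\|\nabla f_m(\bth^k)-\bg_m^k\|_2=\|\delta Q_m^k+\beps_m^k\|_2\le(Sx)_k/M+\sqrt6\,\eta+\eta.
\]
Since $1+\sqrt6<\sqrt{12}$, inequality \eqref{eq:error} follows.\qed

\section{Proof of Lemma \ref{lem:descent}}
Smoothness and strong convexity give, respectively,
\begin{equation}\label{eq:textbook}
f(\bth^{k+1})\le f(\bth^k)-\alpha\langle\nabla f(\bth^k),\nabla^k\rangle+\tfrac12L\alpha^2x_k^2
\quad\text{and}\quad
\|\nabla f(\bth^k)\|_2^2\ge\alpha\mu F_k.
\end{equation}
As $\|\nabla f(\bth^k)-\nabla^k\|_2\le e_k$, the second inequality yields
\[
2\langle\nabla f(\bth^k),\nabla^k\rangle=\|\nabla f(\bth^k)\|_2^2+x_k^2-\|\nabla f(\bth^k)-\nabla^k\|_2^2\ge\alpha\mu F_k+x_k^2-e_k^2.
\]
Insert this into the first inequality, subtract $f(\bth^*)$, and multiply by $2/\alpha$.\qed

\section{Proof of Lemma \ref{lem:norm}}
Bernoulli's inequality gives $\sigma^d\ge q$ for $1\le d\le T$. For such $d$ and $k\le K$, shifting the index shows that
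\[
\sigma^{-k}\sum_{j=1}^k\lambda^{k-j}y_{j-d}^2=\sigma^{-k}\sum_{j=1}^{k-d}\lambda^{k-d-j}y_j^2\le\sigma^{-d}N(y)^2\le N(y)^2/q.
\]
Summing over $d$ with weights $\xi_d$ gives $N(Sy)^2\le\xi N(y)^2/q$. Summing with unit weights gives $N(Wy)^2\le TN(y)^2/q$. As $q\le1$, only the bound on $N(Wy)$ when $H=1/(\alpha\mu)<T$ remains.

In that case $\sigma-\lambda=(1-H(1-\sigma))/H\ge q/H$. By \eqref{eq:point}, $(Wy)_j^2\le\sigma^jN(y)^2/q$ for $j\le K$. Therefore
\[
N(Wy)^2\le\frac{N(y)^2}q\sum_{n\ge0}\Big(\frac\lambda\sigma\Big)^n=\frac{N(y)^2}q\cdot\frac\sigma{\sigma-\lambda}\le\frac H{q^2}N(y)^2,
\]
as claimed.\qed

\section{Proof of Theorem \ref{thm:linear}}\label{app:thm}
The choice of $\sigma$ ensures $\lambda\le\sigma<1$ and $q\ge(1+\gamma)/2>\gamma$. Fix $K$, and put $Z:=\sqrt{F_1}+N(e)$, which is finite.

\medskip\noindent\textbf{1) The errors bound the steps.} Unrolling \eqref{eq:descent} gives, for $1\le k\le K$,
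\begin{equation}\label{eq:unroll}
F_{k+1}+a^2\sum_{j=1}^k\lambda^{k-j}x_j^2\le\lambda^kF_1+\sum_{j=1}^k\lambda^{k-j}e_j^2\le\sigma^kZ^2.
\end{equation}
Since $F_{k+1}\ge0$, it follows that
\begin{equation}\label{eq:xr}
N(x)\le Z/a\quad\text{and}\quad N(r)\le N(e)+\alpha\Lambda N(x)\le(1+\alpha\Lambda/a)Z.
\end{equation}

\noindent\textbf{2) The steps bound the errors.} Because $\lambda\le\sigma$, the sequence $(e_1,\ldots,e_T,0,0,\ldots)$ has norm at most $C_0:=(\sum_{j=1}^T\sigma^{-j}e_j^2)^{1/2}$. The later terms of $e$ obey \eqref{eq:error}. With $C:=\sqrt{F_1}+C_0$, the triangle inequality, Lemma \ref{lem:norm} and \eqref{eq:xr} give
\[
Z\le C+\frac{\sqrt\xi}qN(x)+\frac{\tau\sqrt{12pH}}qN(r)\le C+\frac\gamma qZ.
\]
Hence $Z\le2C/(1-\gamma)$, and this bound does not depend on $K$.

By \eqref{eq:unroll}, \eqref{eq:xr} and \eqref{eq:point}, each of $F_k$, $x_k^2$ and $r_k^2$ is now at most a constant times $\sigma^k$. For $k>D$, definition \eqref{eq:lya} and Lemma \ref{lem:error} give
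\[
\mathbb V(\bth^k)\le\frac\alpha2F_k+\alpha\xi\sum_{d=1}^Dx_{k-d}^2\quad\text{and}\quad R_m^k\le r_{k-1}.
\]
So $\mathbb V(\bth^k)$ and $(R_m^k)^2$ are at most $\sigma^kP$ for some $P$, which we enlarge to cover $k\le D$. Together with \eqref{eq:quan}, this proves \eqref{eq:conv}.

For the last assertion, the minimum in \eqref{eq:range} is below $1/6$: use its first entry if $\rho_2\ge1/2$, and its second otherwise. Thus $a^2>2/3$ and $\xi<a^2/6$, and \eqref{eq:bits} gives $\gamma\le1/\sqrt6+\sqrt{18}/9<0.9$.\qed

\section{Proof of Proposition \ref{prop:compare}}
\textbf{1) The first proof.} Besides \eqref{eq:range}, it requires constants $B_1>0$ and $\sigma_2\in(0,1)$ with
\[
(2+\sigma_2^{-\bar t})BMpB_1^2\tau^2\le\sigma_2-\sigma_1,\qquad
\frac{24L'^2}{\mu B_1^2}+(9p+3+9p\sigma_2^{-\bar t})\tau^2\le\sigma_2,\qquad
4\alpha\Lambda^2\ge\mu.
\]
The definitions of $B$ and $\sigma_1$ in \cite[Appendix B]{sun2019} imply $B\ge3\alpha M/2$ and
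\[
1-\sigma_1\le\alpha\mu\big[1-\rho_1-2(\alpha L+2\xi)(1+\rho_2)\big]\le\alpha\mu a^2(1-4w),\quad\text{where } w:=\xi/a^2.
\]
The second requirement gives $B_1^2\ge24L'^2/\mu$. The first then gives $108\,p\tau^2\Lambda^2\le\mu^2a^2(1-4w)$. Using $H\le1/(\alpha\mu)$ and the third requirement, the second term of $\gamma$ is at most
\[
\frac{\sqrt{1-4w}}3\Big(a\sqrt{\frac\mu{\alpha\Lambda^2}}+\sqrt{\alpha\mu}\Big)\le\frac{\sqrt{1-4w}}3\big(2a+\sqrt{\alpha L}\big)\le\frac{\sqrt5}3\sqrt{1-4w}.
\]
The last step is Cauchy--Schwarz with $a^2+\alpha L=1$. A second use of Cauchy--Schwarz gives
\[
\gamma\le\tfrac12\sqrt{4w}+\tfrac{\sqrt5}3\sqrt{1-4w}\le\sqrt{\tfrac14+\tfrac59}<0.9.
\]

\noindent\textbf{2) The second proof.} Its final choice is $\alpha=1/(20L)$, $\xi=1/50$ and
\[
100\kappa M^2p^2\tau^2\Big(\frac{93L'^2}{10L^2}+\frac9M\Big)\le1,\quad\text{whence}\quad900\,\kappa p\tau^2\Big(1+\frac{\Lambda^2}{L^2}\Big)\le1.
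\]
Here $a^2=19/20$ and $H\le20\kappa$. By Cauchy--Schwarz, $(1+\alpha\Lambda/a)^2\le\frac{381}{380}(1+\Lambda^2/L^2)$. Hence $\gamma\le\sqrt{2/95}+\sqrt{\frac{240}{900}\cdot\frac{381}{380}}<0.7$.\qed

\section{Proof of Proposition \ref{prop:example}}
We have $L=1$ and $\mu=1/10$, and \eqref{eq:range} holds with $\rho_1=1/4$ and $\rho_2=1/2$. We drop the worker index. The first innovation is $\bA\bv=(1,\tau/10,\ldots,\tau/10)^\top$. It has radius $1$ and is rounded to $\bv$. After the first upload the clock is therefore $0$, and
\begin{equation}\label{eq:state}
(\bth,\bg,\hat\beps)=(\bv,\ \bv,\ \bA\bv-\bv).
\end{equation}

Consider iteration $1+i$, where $i\ge1$, and suppose there has been no upload since the first. With $s:=i/8$, the iterate is $(1-s)\bv$ and the innovation is $\bu=\hat\beps-s\bA\bv$. Its first entry is $-s$, so $R\ge s$. Every entry of $\delta Q$ is an odd multiple of $\tau R$, so $\|\delta Q\|_2^2\ge p\tau^2s^2$. As $p\tau^2\ge100$,
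\[
\|s\bA\bv\|_2^2\le s^2\Big(1+\frac{p\tau^2}{100}\Big)\le\frac{p\tau^2s^2}{50}\le\frac{\|\delta Q\|_2^2}{36}.
\]
From $\delta Q=\hat\beps-\beps-s\bA\bv$ we get $\frac56\|\delta Q\|_2\le\|\beps\|_2+\|\hat\beps\|_2$. Thus $\|\delta Q\|_2^2\le\frac{72}{25}(\|\beps\|_2^2+\|\hat\beps\|_2^2)$, and \eqref{eq:cria} holds.

The worker therefore skips until \eqref{eq:crib} fails, which happens at $i=16$. At that point $\bth^{17}=-\bv$ and $\bu=-(2,\frac{11}{10}\tau,\ldots,\frac{11}{10}\tau)^\top$. This innovation has radius $2$ and is rounded to $-2\bv$. After the upload the clock is $0$ and the state is the negative of \eqref{eq:state}. The argument is symmetric under a change of sign and does not depend on how rounding ties are broken, so it repeats indefinitely.\qed

\end{document}
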